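# Critical growth of the parameter in a self-adaptive prediction-correction method for linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's self-adaptive prediction-correction method for constrained linear variational inequalities carries a slack variable and predicts with a step $1/\mu_k$. The parameter $\mu_k$ may change by a factor of at most $1+\gamma_k$ per iteration, and convergence is known when $\sum\gamma_k<\infty$. We determine how far this condition can be relaxed. Consider a solvable monotone problem in finite dimensions in which not every feasible point is a solution, and keep $\mu_k$ above the usual lower bound. Let $a^*$ be the supremum of the numbers $a$ for which $\gamma_k=a/(k+1)$ guarantees convergence, for all starting points and all permitted parameter sequences. We prove that the set of possible values of $a^*$ is exactly $\{1/2\}\cup[1,2]$. The value $1/2$ occurs precisely when the projected flow has a cycle that the slack variable cannot detect. Values above $1$ mean that the method converges even with summable prediction steps. Each value in $(1,2)$ is attained by a planar problem whose failing runs are generated by the method's own adjustment rule.

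**Keywords.** Linear variational inequalities, Prediction-correction method, Self-adaptive parameter, Vanishing step sizes, Lower bounds

**AMS Subject Classification:** 90C33, 65K15, 47H05

## 1 Introduction

Let $X\subset R^n$ and $Y\subset R^m$ be nonempty closed convex sets, let $A\in R^{m\times n}$, $b\in R^m$, $c\in R^n$, and let $H\in R^{n\times n}$ be positive semi-definite, not necessarily symmetric. We consider the problem of finding $u^*\in\Omega=X\times Y$ with

$$(u-u^*)^\top F(u^*)\ge0\quad\forall u\in\Omega,\tag{1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=Mu+q,\quad M=\begin{pmatrix}H&-A^\top\\A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

Its solution set is denoted by $U^*$. Following Wang and Liao [2], Liu [1] adds a slack variable $z$ for $Ax-b$ and works with $w=(x,y,z)\in W=\Omega\times R^m$. With $Eu=(x,y,Ax-b)$, the enlarged problem has the solution set $W^*=EU^*$.

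The method of [1] predicts by a projection with step $1/\mu_k$. It then corrects with a computed step, as in the projection and contraction methods of He [5] and Solodov and Tseng [6]. The parameter stays above $\|H\|$ and changes by a factor of at most $1+\gamma_k$, so that

$$\mu_k\le\mu_0\Gamma_k,\qquad \Gamma_k:=\prod_{i<k}(1+\gamma_i).$$

Convergence is proved in [1] under $\sum\gamma_k<\infty$. This is the customary safeguard in self-adaptive methods [2–4], and it keeps $\mu_k$ bounded.

For vanishing steps, the benchmark is the theorem of Brézis and Lions [7]. The proximal point method with steps $\lambda_k$ converges on every solvable maximal monotone inclusion if $\sum\lambda_k^2=\infty$. For subdifferentials, $\sum\lambda_k=\infty$ is enough. A plane rotation shows that the first condition cannot be weakened. A condition of the same kind, on the products of prediction and correction steps, is used for the extragradient method in [8].

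The closest other work is in continuous time. Holding and Lestas [9] describe the limiting oscillations of projected saddle flows and study modifications that remove them. You and Mallada [10] use observability to show that auxiliary variables damp such oscillations. Theorem 2.1(c) below carries this idea over to the discrete method. A flow, however, runs for infinite time, whereas the correction steps may have a finite sum. This difference produces the exponents above $1$, for which we know of no earlier result.

Say that a problem *tolerates* $\{\gamma_k\}$ if the method converges to a solution for every starting point and every permitted parameter sequence. For solvable problems with $U^*\ne\Omega$ we prove the following.

1. The condition $\sum\Gamma_k^{-2}=\infty$ is always sufficient. It is also necessary if the projected flow has a *hidden cycle*, along which $Ax$ is constant.
2. Without a hidden cycle, $\sum\Gamma_k^{-1}=\infty$ is sufficient. This covers every problem with symmetric $H$, including bilinear games.
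3. No problem tolerates $\{\gamma_k\}$ if $\liminf\Gamma_k/k^2>0$. When $Y$ is a single point and $A$ has full column rank, this is the only obstruction.
4. The critical growth exponent of $\Gamma_k$ takes exactly the values $\{1/2\}\cup[1,2]$.

The negative statements are worst-case statements. They use a suitable starting point and $\mu_k=\mu_0\Gamma_k$ with large $\mu_0$. For the exponent $1/2$ and for every exponent in $(1,2)$, we give problems on which the adjustment test of [1] itself selects this sequence.

Section 2 states the algorithm and proves the general results. Section 3 constructs the examples, and Section 4 concludes.

## 2 Algorithm and Convergence

We write $P_\Omega$ for the Euclidean projection onto $\Omega$ and $N_\Omega$ for the normal cone. The operator $T=F+N_\Omega$ is maximal monotone, and $U^*=T^{-1}(0)$. The signs $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constant factors. We use two known facts.

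**Lemma 2.1.**

(i) ([12, Lemma 1].) For $u\in\Omega$ and any vector $G$, the quantity $\|u-P_\Omega[u-\beta G]\|/\beta$ is nonincreasing in $\beta>0$ and is at most $\|G\|$.

(ii) ([13], [14, Theorem 1].) For each $u(0)\in\Omega$, the inclusion $-\dot u\in T(u)$ (a.e.) has a unique Lipschitz solution on $[0,\infty)$. These solutions form a continuous semigroup of nonexpansive maps whose set of equilibria is $U^*$. On the convex hull of the $\omega$-limit set of a bounded trajectory, the semigroup acts as a group of affine isometries of that hull.

**Assumptions:**

A. $X$ and $Y$ are nonempty, closed and convex. The case $Y=R^m$ is allowed.

B. $H$ is positive semi-definite, and $U^*\neq\emptyset$.

C. The numbers $\tau\in(0,2)$ and $\mu_{\min}>\|H\|$ are fixed.

When discussing one iteration, we drop the index $k$ and write $w^+$ for $w^{k+1}$.

**Algorithm 2.1** (the method of [1], with an arbitrary adjustment test).

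Step 0. Take $w^0\in W$, $\mu_0\ge\mu_{\min}$ and numbers $\gamma_k\ge0$.

Step 1. (prediction) With $\beta=1/\mu$, set

$$G=\begin{pmatrix}Hx+c-A^\top y\\ z\end{pmatrix},\quad \bar u=P_\Omega[u-\beta G],\quad g=\begin{pmatrix}g_x\\g_y\end{pmatrix}=\frac{u-\bar u}{\beta},\quad r=Ax-z-b.$$

Stop if $(g,r)=0$, that is, if $w\in W^*$.

Step 2. (correction) Set

$$d=\begin{pmatrix}d_x\\d_y\\d_z\end{pmatrix}=\begin{pmatrix}(I-\beta H)g_x+A^\top r\\ g_y+r-\beta Ag_x\\ \beta g_y-r\end{pmatrix},\qquad \varphi=\beta g_x^\top(I-\beta H)g_x+\beta\|g_y\|^2+\|r\|^2,\tag{2}$$

$$\alpha=\tau\varphi/\|d\|^2,\qquad w^+=P_W[w-\alpha d].$$

Step 3. (adjustment) Choose any $\mu_{k+1}\ge\mu_{\min}$ with $(1+\gamma_k)^{-1}\le\mu_{k+1}/\mu_k\le1+\gamma_k$, and return to Step 1.

**Remark 2.1.** Steps 1 and 2 are formulas (10)–(15) of [1]. There, Step 3 is decided by the *ratio test*. For a fixed $\sigma\in(0,1)$, the parameter is multiplied by $1+\gamma_k$ if

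$$\|r^{k+1}\|/\|z^{k+1}-z^k\|>1/\sigma.\tag{3}$$

It is divided by $1+\gamma_k$ if this ratio is below $\sigma$, and is kept otherwise. (We read the symbol $\tau_k$ in Step 4 of [1] as $\mu_k$.) The bound $\mu_k\ge\mu_{\min}>\|H\|$ is assumed in [1, Remark 2.1].

**Definition 2.1.** A run *fails* if it neither reaches nor converges to a point of $W^*$. The problem *tolerates* $\{\gamma_k\}$ if no run fails. Its *critical exponent* $a^*$ is the supremum of the $a\ge0$ for which $\gamma_k=a/(k+1)$ is tolerated. For this sequence, $\Gamma_k\asymp(k+1)^a$.

**Definition 2.2.** A *hidden cycle* is a curve $u(t)=u^\circ+e\cos\omega t+e'\sin\omega t$ in $\Omega$, with $\omega>0$ and $e,e'$ linearly independent, such that $-\dot u(t)\in T(u(t))$ for all $t$ and $Ax(t)$ is constant.

The first lemma extends [1, Lemma 2.3] to comparison points that need not be solutions.

**Lemma 2.2.** Let $w\in W\setminus W^*$ and $v=F(\bar u)+g-G$. Then $d\ne0$, $v\in T(\bar u)$, and every $\tilde u\in\Omega$ satisfies

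$$\|w^+-E\tilde u\|^2\le\|w-E\tilde u\|^2-2\alpha v^\top(\bar u-\tilde u)-(2-\tau)\alpha\varphi.\tag{4}$$

**Proof.** The projection in Step 1 gives $g-G\in N_\Omega(\bar u)$, so $v\in T(\bar u)$. Substitution shows that

$$v=(d_x+A^\top d_z,\ d_y),\qquad w-E\bar u=(\beta g_x,\ \beta g_y,\ \beta Ag_x-r).$$

Moreover, identically in $(g,r)$,

$$d^\top(\beta g_x,\ \beta g_y,\ \beta Ag_x-r)=\varphi.\tag{5}$$

Since $\beta\|H\|<1$, the quadratic form $\varphi$ is positive definite in $(g,r)$. Hence $d\ne0$. The same identities give

$$d^\top(w-E\tilde u)=\varphi+v^\top(\bar u-\tilde u).$$

Now expand $\|w-\alpha d-E\tilde u\|^2$, and use $\alpha\|d\|^2=\tau\varphi$ and the nonexpansiveness of $P_W$. Q.E.D.

For $\tilde u\in U^*$, monotonicity gives $v^\top(\bar u-\tilde u)\ge0$. Thus the distance to each point of $W^*$ is nonincreasing. It follows that *the closure of a failing run is a compact subset of $W\setminus W^*$.*

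**Lemma 2.3.** Let $K\subset W\setminus W^*$ be compact, and put $\xi=(u-u^+)/\alpha$. Uniformly in $w\in K$ and $\mu\ge\mu_{\min}$,

$$\|\xi\|\le\|d\|\asymp1,\qquad \alpha\asymp\varphi\asymp\beta+\|r\|^2,\qquad \|r\|+\|d_z\|\lesssim\sqrt\alpha,\tag{6}$$

$$(\xi-F(u))^\top(\tilde u-u)\le C_K\sqrt\alpha\,(1+\|\tilde u\|)\quad\forall\tilde u\in\Omega.\tag{7}$$

**Proof.** The linear map $(g,r)\mapsto d$ is injective for $0<\beta\le1/\mu_{\min}$ by (5), and for $\beta=0$ by inspection. By compactness of this interval, $\|d\|\asymp\|g\|+\|r\|$.

By Lemma 2.1(i), $\|g\|+\|r\|$ is bounded above on $K$. It is also at least its value at $\beta=1/\mu_{\min}$, which is continuous and positive on $K$. Therefore $\|d\|\asymp1$ and

$$\alpha\asymp\varphi\asymp\beta\|g\|^2+\|r\|^2\asymp\beta+\|r\|^2.$$

The rest of (6) follows from (2) and nonexpansiveness.

The vectors $n_1=g-G\in N_\Omega(\bar u)$ and $n_2=\xi-(d_x,d_y)\in N_\Omega(u^+)$ are bounded, and

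$$\xi-F(u)=n_1+n_2+O(\beta+\|r\|).$$

Since $\bar u-u=O(\beta)$ and $u^+-u=O(\alpha)$, this proves (7). Q.E.D.

The relation $\alpha\asymp\beta+\|r\|^2$ drives all that follows. The correction step can remain long as the prediction step vanishes, provided that $z$ differs from $Ax-b$.

**Lemma 2.4.** Let $K\subset W\setminus W^*$ be compact. There is a constant $C_K$, independent of the parameters $\mu_k\ge\mu_{\min}$, such that every block of consecutive iterations with $w^k\in K$ satisfies:

(i) $\sum\alpha_k^2\le C_K$;

(ii) $\sum\alpha_k\le C_K$, if there is no hidden cycle.

**Proof.** For (i), sum (4) with a fixed $\tilde u\in U^*$ and use (6).

For (ii), we pass to a limit trajectory, as is usual in the study of vanishing steps [15]. Suppose that there are blocks with arbitrarily large $\sum\alpha_k$. The steps are bounded, so for each $i$ some block contains $i$ disjoint sub-blocks, each with $\sum\alpha_k\ge i$. By (i), one of them has $\sum\alpha_k^2\le C_K/i$.

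Interpolate this sub-block linearly, spending time $\alpha_k$ on step $k$. The resulting curves are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a Lipschitz curve $w:[0,\infty)\to K$. By (6), $r$ vanishes along this curve and $z(t)$ is constant. Hence $w(t)=Eu(t)$ and $Ax(t)$ is constant.

Integrating (7) and passing to the limit gives, for $t'<t$ and $\tilde u\in\Omega$,

$$\tfrac12\|u(t)-\tilde u\|^2-\tfrac12\|u(t')-\tilde u\|^2\le\int_{t'}^tF(u)^\top(\tilde u-u).$$

Thus $-\dot u\in T(u)$ wherever $u$ is differentiable.

Let $\Lambda$ be the $\omega$-limit set of this trajectory. It misses $U^*$ because $E\Lambda\subset K$, and $Ax$ is constant on its convex hull. The isometries of Lemma 2.1(ii) fix the barycentre $u^\circ$ of the hull, which is a relative interior point. They therefore have the form

$$u\mapsto u^\circ+\exp(tJ)(u-u^\circ),$$

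where $J$ is skew-symmetric on the direction space of the hull. The points of $\Lambda$ are not equilibria, so $J\ne0$. A small circle about $u^\circ$, in an invariant plane on which $J$ is nonzero, is then a hidden cycle. This is a contradiction. Q.E.D.

**Theorem 2.1.** Let Assumptions A–C hold.

(a) If $\sum\Gamma_k^{-2}=\infty$, the problem tolerates $\{\gamma_k\}$.

(b) If there is a hidden cycle and $\sum\Gamma_k^{-2}<\infty$, it does not. For $\mu_k=\mu_0\Gamma_k$ with $\mu_0$ large, all starting points in a nonempty relatively open subset of $W$ give failing runs.

(c) If there is no hidden cycle and $\sum\Gamma_k^{-1}=\infty$, the problem tolerates $\{\gamma_k\}$.

(d) There is no hidden cycle if $x^\top Hx'=x'^\top Hx$ for all $x,x'\in\ker A$.

**Proof.** A failing run has $\alpha_k\gtrsim\beta_k\ge\beta_0/\Gamma_k$. So (a) and (c) follow from Lemma 2.4.

For (b), let $\tilde u(t)$ be a hidden cycle and $\nu>0$ its least speed. The cycle contains no equilibrium. Hence it has a compact neighbourhood $K$, taken in $W$ around $E\tilde u(R)$, that misses $W^*$. The constants below refer to this $K$. Put

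$$t_k=\sum_{i<k}\alpha_i,\qquad \Delta_k=\|w^k-E\tilde u(t_k)\|.$$

Suppose that $\Delta_k\le\rho$, where $\rho$ is small. Then $\alpha_k\lesssim\beta_0+\rho^2$. Let $\hat u$ and $\hat u'$ be the position and velocity of the cycle at time $t_{k+1}$, and let

$$\chi=\hat u-\tilde u(t_k)=\alpha_k\hat u'+O(\alpha_k^2).$$

The $z$-component of $E\tilde u(t)$ is constant, so

$$\|w^k-E\hat u\|^2=\Delta_k^2-2\chi^\top(u^k-\hat u)-\|\chi\|^2.$$

Since $-\hat u'\in T(\hat u)$, monotonicity gives

$$-(v^k)^\top(\bar u^k-\hat u)\le\hat u'^\top(\bar u^k-\hat u)=\hat u'^\top(u^k-\hat u)+O(\beta_k).$$

Inserting both relations in (4) yields

$$\Delta_{k+1}^2\le\Delta_k^2-\nu^2\alpha_k^2+C\alpha_k^2(\rho+\alpha_k)+C\alpha_k\beta_k.$$

For small $\rho$ and $\beta_0$, the third term is at most $\nu^2\alpha_k^2/2$. Maximizing over $\alpha_k$ then gives

$$\Delta_{k+1}^2\le\Delta_k^2+C'\beta_k^2.\tag{8}$$

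If $\Delta_0<\rho/2$ and $C'\sum\beta_k^2\le\rho^2/2$, induction keeps $\Delta_k\le\rho$ for all $k$. The run therefore fails.

For (d), suppose that $u(t)$ is a hidden cycle. Every vector of $N_\Omega(u(t))$ is orthogonal to $\dot u(t)$. Since $A\dot x=0$,

$$\|\dot u\|^2=-F(u)^\top\dot u=-(Hx+c)^\top\dot x-(Ax-b)^\top\dot y.$$

Here $Ax-b$ is constant and $x(t)-x(0)\in\ker A$. By the symmetry assumption, the right side is the derivative of a periodic function. Integration over one period gives $\dot u=0$, a contradiction. Q.E.D.

**Remark 2.2.** Part (d) applies to both test problems of [1]. The first has a nonsingular $A$, and the second has a diagonal $H$.

The same alternative governs the cost of a bounded but oversized parameter.

**Corollary 2.1.** Let Assumptions A–C hold and $U^*\ne\Omega$. Fix $w^*\in W^*$, a sufficiently large $R_0$ and a sufficiently small $\varepsilon>0$. Let $N(\mu)$ be the largest number of iterations needed to reach $\operatorname{dist}(w^k,W^*)<\varepsilon$, over all runs with $\|w^0-w^*\|\le R_0$ and $\mu_{\min}\le\mu_k\le\mu$. As $\mu\to\infty$,

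$$N(\mu)\asymp\mu^2\ \text{ if there is a hidden cycle},\qquad \sqrt\mu\lesssim N(\mu)\lesssim\mu\ \text{ otherwise}.$$

The constants depend on the problem, $\tau$, $\mu_{\min}$, $w^*$, $R_0$ and $\varepsilon$.

**Proof.** The upper bounds follow from Lemma 2.4 and $\alpha_k\gtrsim1/\mu$. For the lower bounds, take $\mu_k=\mu$. The bound $\mu^2$ follows from (8).

For the bound $\sqrt\mu$, start at $w^0=Eu^0$ with $u^0\in\Omega\setminus U^*$. While $\|w^k-w^0\|\le\sqrt\beta$, each step has length $O(\beta)$ by (6). Leaving this ball takes $\gtrsim\sqrt\mu$ steps. Q.E.D.

We turn to summable prediction steps. Without a hidden cycle, a run can fail only by converging to a non-solution.

**Lemma 2.5.** Suppose that there is no hidden cycle and that a run fails. Then $s_k:=\sum_{i\ge k}\alpha_i$ is finite, and $w^k\to w^\infty=Eu^\infty$ with $u^\infty\notin U^*$. Moreover:

(i) $\|w^k-w^\infty\|\lesssim s_k$ and $z^k-z^\infty=o(s_k)$. Every cluster point of $(u^k-u^\infty)/s_k$ lies in $T(u^\infty)$ and is therefore nonzero.

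(ii) If $\|r^k\|\gtrsim s_k^p$ for some $p\ge1$ and all large $k$, then $s_k\lesssim k^{-1/(2p-1)}$ and $\Gamma_k\gtrsim k^{2p/(2p-1)}$.

(iii) If $\gamma_k=a/(k+1)$, then $k^{1-a}\lesssim k\beta_k\lesssim s_k$ and $\alpha_k+\beta_k=o(s_k)$.

**Proof.** Lemma 2.4(ii) and (6) give the opening statements and the two estimates in (i). By (7), all cluster points of the bounded sequence $\xi^k$ lie in the closed convex set $T(u^\infty)$. The same then holds for the weighted means

$$(u^k-u^\infty)/s_k=\sum_{i\ge k}\alpha_i\xi^i/s_k.$$

In (ii), (6) gives $s_k-s_{k+1}\gtrsim s_k^{2p}$. By convexity, $s_{k+1}^{1-2p}-s_k^{1-2p}\gtrsim1$, which proves the bound on $s_k$. The bound on $\Gamma_k$ follows from its monotonicity and from

$$k/\Gamma_{2k}\lesssim\sum_{i=k}^{2k}\beta_i\lesssim s_k.$$

In (iii), Step 3 gives $\beta_i\asymp\beta_k\gtrsim k^{-a}$ for $k\le i\le2k$. Hence $k^{1-a}\lesssim k\beta_k\lesssim s_k$, and $\alpha_k+\beta_k\lesssim s_k/k+s_k^2$. Q.E.D.

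Failing runs can be constructed backwards by a standard covering argument. For a prescribed sequence $\{\mu_k\}$, let $\Phi_k$ denote the map $w^k\mapsto w^{k+1}$. It is continuous on $W\setminus W^*$.

**Lemma 2.6.** Let $K_0\supset K_1\supset\cdots$ be nonempty compact convex subsets of $W\setminus W^*$ such that

$$w'+w-\Phi_k(w)\in K_k\qquad\text{for all }w\in K_k,\ w'\in K_{k+1}.$$

Then some run has $w^k\in K_k$ for all $k$, and hence fails.

**Proof.** Fix $w'\in K_{k+1}$. By Brouwer's theorem, the map $w\mapsto w'+w-\Phi_k(w)$ has a fixed point in $K_k$. Thus $\Phi_k(K_k)\supset K_{k+1}$. The sets $\{w^0:w^i\in K_i\text{ for }i\le k\}$ are therefore nonempty, compact and nested. Take $w^0$ in their intersection. Q.E.D.

Several constructions use the same radii. For $p\ge1$ and $\delta>0$, the mean value theorem shows that

$$\delta_k:=\delta(k+1)^{-1/(2p-1)}\quad\text{satisfies}\quad\delta_k-\delta_{k+1}\ge\frac{\delta^{1-2p}}{8p}\,\delta_k^{2p}.\tag{9}$$

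If $\Gamma_k\gtrsim(k+1)^{2p/(2p-1)}$, we first choose $\delta$ small and then $\mu_0$ so large that

$$\mu_k=\mu_0\Gamma_k\quad\text{gives}\quad\beta_k\le\delta_k^{2p}\quad\text{for all }k.\tag{10}$$

**Theorem 2.2.** Let Assumptions A–C hold and $U^*\ne\Omega$.

(a) If $\liminf\Gamma_k/k^2>0$, the problem does not tolerate $\{\gamma_k\}$.

(b) If $Y$ is a single point and $A$ has full column rank, the problem tolerates $\{\gamma_k\}$ if and only if $\liminf\Gamma_k/k^2=0$.

**Proof.** (a) Since $U^*$ is closed, some relative interior point $u^\circ$ of $\Omega$ is not a solution. Use (9) and (10) with $p=1$. Let $K_k$ be the closed ball of radius $\delta_k$ about $Eu^\circ$ in the affine hull of $W$.

For small $\delta$, these balls lie in a fixed compact subset of $W\setminus W^*$. On $K_k$, (6) gives $\|w-\Phi_k(w)\|\lesssim\delta_k^2$. By (9), this length is at most $\delta_k-\delta_{k+1}$ when $\delta$ is small. Lemma 2.6 applies.

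(b) There is no hidden cycle, by Theorem 2.1(d). Since $y^k$ is constant, Lemma 2.5(i) gives $\|x^k-x^\infty\|\gtrsim s_k$ on a failing run. Hence

$$\|r^k\|=\|A(x^k-x^\infty)-(z^k-z^\infty)\|\gtrsim s_k$$

for large $k$, and Lemma 2.5(ii) gives $\Gamma_k\gtrsim k^2$. The converse is (a). Q.E.D.

**Remark 2.3.** Any monotone linear variational inequality on $X$ can be put in the form of part (b), by taking $A=I$, $b=0$ and $Y=\{0\}$. This redundant slack raises the critical exponent to its largest possible value.

**Remark 2.4.** The failing starting points in part (a) may be exceptional. Append a zero row to $A$ and $b$, and a factor $\{0\}$ to $Y$. The new slack coordinate is multiplied by $1-\alpha_k$ at step $k$. If it is initially nonzero and no $\alpha_k$ equals $1$, then $\sum\alpha_k<\infty$ is incompatible with $r^k\to0$. In the absence of hidden cycles, Lemma 2.5 shows that such a run converges to a solution for arbitrary $\mu_k\ge\mu_{\min}$.

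## 3 Worst-case Examples

**Example 1** ($a^*=1/2$). Take $X=R^2$, $Y=\{0\}\subset R$, $A=0$, $b=0$, $c=0$, and let $H$ be the rotation through a right angle. Circles about the origin are hidden cycles. By Theorem 2.1, the problem tolerates $\{\gamma_k\}$ exactly when $\sum\Gamma_k^{-2}=\infty$.

In the proof of Theorem 2.1(b), take $z^0\ne0$, and choose $\rho$ and $\beta_0$ so small that $\alpha_k<\sigma/2$. Here $r^k=-z^k$ and $z^{k+1}=(1-\alpha_k)z^k$. The ratio in (3) is $(1-\alpha_k)/\alpha_k>1/\sigma$, so the ratio test generates the failing run.

In the next two examples,

$$n=2,\quad m=1,\quad H=0,\quad c=(-1,1)^\top,\quad A=(0,1),\quad b=0,\quad Y=\{0\}.$$

The problem is to minimize $x_2-x_1$ over $X$, and it has no hidden cycle. The iteration becomes

$$r=x_2-z,\qquad x^+=P_X[x-\alpha(g_x+(0,r)^\top)],\qquad z^+=z+\alpha r.\tag{11}$$

**Example 2** ($a^*=1$). Let $X=[-1,1]\times[0,1]$. The solution is $x=(1,0)$. Suppose that $\sum\Gamma_k^{-1}<\infty$, and take $\mu_k=\mu_0\Gamma_k$ with $\sum\beta_k\le1/4$.

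From $w^0=0$, induction gives $g_x^k=(-1,0)$, $r^k=0$ and $\alpha_k=\tau\beta_k$. Hence $x_1^k\le1/2$ for all $k$, and the run fails. With Theorem 2.1(c), the problem tolerates $\{\gamma_k\}$ exactly when $\sum\Gamma_k^{-1}=\infty$.

**Example 3** ($1<a^*<2$). Let $p>1$ and

$$X=\{x\in R^2: h(x):=x_2-|x_1|^p\ge0\}.$$

The solution has $x_1=p^{-1/(p-1)}$, so the origin is not a solution.

**Proposition 3.1.** This problem tolerates $\gamma_k=a/(k+1)$ if and only if $a<2p/(2p-1)$. Whenever $\Gamma_k\gtrsim(k+1)^{2p/(2p-1)}$, and for every $\sigma\in(0,1)$, there are $w^0$ and $\mu_0$ for which the run governed by the ratio test converges to the origin.

**Proof.** Call a step *free* if both projections onto $X$ are inactive. A free step has $x^+=x+\alpha(1,-1-r)$. On bounded sets, a step that is not free has $h(x)\lesssim\alpha+\beta$.

*Convergence below the threshold.* Suppose that a run fails with $\gamma_k=a/(k+1)$. By Lemma 2.5(ii), it suffices to prove $|r^k|\gtrsim s_k^p$ for large $k$. Since $z^\infty=x_2^\infty$,

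$$r^k=(x_2^k-x_2^\infty)-(z^k-z^\infty).\tag{12}$$

If all late steps are free, then $x_2^k-x_2^\infty=(1+o(1))s_k$. Lemma 2.5(i) and (12) give $|r^k|\gtrsim s_k$. Otherwise $x^\infty$ is a boundary point, and there are two cases.

*Case 1: $x_1^\infty>0$.* Each late free step $i$ reduces $h$ by at least $\alpha_i/2$. Let $l$ be the last step before $k$ that is not free; then $l\to\infty$ with $k$. By Lemma 2.5(iii),

$$h(x^k)+\tfrac12(s_{l+1}-s_k)\le h(x^{l+1})\lesssim\alpha_l+\beta_l=o(s_l).$$

Thus $s_k/s_l\to1$ and $h(x^k)=o(s_k)$. The cluster points of $(x^k-x^\infty)/s_k$ are therefore tangent to the boundary. They are nonzero by Lemma 2.5(i), and the tangent is not horizontal. Hence $|x_2^k-x_2^\infty|\gtrsim s_k$, and again $|r^k|\gtrsim s_k$.

*Case 2: $x_1^\infty\le0$.* Every vector in $c+N_X(x^\infty)$ has first component at most $-1$. By Lemma 2.5(i), $x_1^k\le x_1^\infty-s_k/2$ for large $k$. Feasibility then gives

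$$x_2^k-x_2^\infty\ge|x_1^k|^p-|x_1^\infty|^p\ge(s_k/2)^p.$$

By (11), it follows that $z^{k+1}-z^\infty\ge(1-\alpha_k)(z^k-z^\infty)$. Since $\sum\alpha_k<\infty$, a late positive value of $z^k-z^\infty$ would prevent this difference from tending to zero. So $z^k\le z^\infty$ eventually, and (12) gives $r^k\ge(s_k/2)^p$.

*Failure at and above the threshold.* Use (9) and (10), and put $\theta_k=-x_1^k$. Call the state $w^k$ *good* if

$$\delta_k\le\theta_k\le\delta,\qquad x_2^k\le2\theta_k^p,\qquad |z^k|\le\tfrac12\theta_k^p.\tag{13}$$

In what follows, $\delta$ is small and the constants do not depend on it. By feasibility, (6) and (10), a good state satisfies

$$\tfrac12\theta_k^p\le r^k\le3\theta_k^p,\qquad\alpha_k+\beta_k\lesssim\theta_k^{2p}.\tag{14}$$

We first show that its successor satisfies the first two conditions in (13). We have $\|d_x^k\|\le\sqrt2+r^k\le2$, so both $\bar x_1^k$ and $x_1^{k+1}$ are negative. The vector $(x^k-x^{k+1})/\alpha_k$ equals $c+(0,r^k)^\top$ plus normals at $\bar x^k$ and $x^{k+1}$. These normals have nonpositive first components. Therefore

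$$\alpha_k\le\theta_k-\theta_{k+1}\le2\alpha_k.\tag{15}$$

The function $\theta-C\theta^{2p}$ increases on $[0,\delta]$. So (9), (14) and (15) give

$$\theta_{k+1}\ge\delta_k-C\delta_k^{2p}\ge\delta_{k+1}.$$

If $x_2^k\le\frac32\theta_k^p$, then $x_2^{k+1}\le\frac32\theta_k^p+O(\theta_k^{2p})\le2\theta_{k+1}^p$. Otherwise $h(x^k)>\theta_k^p/2$, and the step is free by (14). In that case $x_2$ decreases by at least $\alpha_k$, while $2\theta^p$ decreases by at most $4p\theta_k^{p-1}\alpha_k\le\alpha_k$. The second condition is preserved in both cases.

We obtain the third condition by shooting. Put $\zeta_k=2z^k/\theta_k^p$. If a good state has $\zeta_k=\pm1$, then (11), (14) and (15) give

$$\pm z^{k+1}\ge\tfrac12\theta_k^p(1-6\alpha_k),\qquad\theta_{k+1}^p\le\theta_k^p(1-\alpha_k/\theta_k).$$

Hence $\pm\zeta_{k+1}\ge1$, provided $\delta\le1/6$.

Fix $x^0=(-\delta,\delta^p)$ and let $z^0$ range over $I_0=[-\delta^p/2,\delta^p/2]$. Suppose that $I_k\subset I_0$ is a closed interval on which the states $0,\dots,k$ are good, and that $\zeta_k$ equals $-1$ and $1$ at its ends. The function $\zeta_{k+1}$ is continuous on $I_k$. It is at most $-1$ at one end and at least $1$ at the other. Hence $I_k$ contains an interval $I_{k+1}$ with the same properties for $k+1$.

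For $z^0\in\bigcap I_k$, all states are good and the run fails. Since $r^k\to0$, (13) and (14) show that it converges to the origin. Finally,

$$\frac{|r^{k+1}|}{|z^{k+1}-z^k|}=\frac{r^{k+1}}{\alpha_kr^k}\gtrsim\frac1{\alpha_k}\gtrsim\delta^{-2p}.$$

For small $\delta$, (3) holds at every step. The ratio test therefore produces exactly $\mu_k=\mu_0\Gamma_k$. Q.E.D.

**Remark 3.1.** Proposition 3.1 includes $\gamma_k\equiv1$, the value used, with a cap on the number of adjustments, in the first experiment of [1]. That experiment stops when $\|w^k-\bar w^k\|=\|(g^k,r^k)\|/\mu_k$ is small. On the failing run with $\gamma_k\equiv1$, this quantity is $O(2^{-k})$. Such a stopping rule would quickly accept a non-solution.

The classification now follows.

**Theorem 3.1.** Under Assumptions A–C, every problem with $U^*\ne\Omega$ has

$$a^*\in\{1/2\}\cup[1,2],$$

and $a^*=1/2$ if and only if there is a hidden cycle. For every $\tau\in(0,2)$, each of these values is attained by a problem with $n\le2$ and $m=1$.

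**Proof.** The first assertions follow from Theorems 2.1 and 2.2(a). Examples 1 and 2 give the values $1/2$ and $1$. In Proposition 3.1, $2p/(2p-1)$ ranges over $(1,2)$. Theorem 2.2(b), with $n=m=1$, gives the value $2$. Q.E.D.

The last two examples give exact thresholds for linear equations.

**Example 4** (saddle point systems). Let $X=R^n$, $Y=R^m$ and $L=(A\ \ 0)$. Suppose that $(L,M)$ is observable with index $j$. That is, $j$ is the least integer with $\bigcap_{i<j}\ker(LM^i)=\{0\}$. Then $M$ is nonsingular, because $Mu=0$ implies $Lu=0$.

**Proposition 3.2.** This problem tolerates $\gamma_k=a/(k+1)$ if and only if $a<2j/(2j-1)$.

**Proof.** Define the affine maps $\eta_0(w)=r$ and $\eta_i(w)=LM^{i-1}F(u)$ for $i\ge1$. Here $g=G$. On bounded sets, (2) therefore gives

$$\eta_i(w)-\eta_i(w^+)=\alpha\big(\eta_{i+1}(w)+O(\|r\|+\beta)\big),\qquad0\le i<j.\tag{16}$$

Let $a\ge2j/(2j-1)$. By the minimality of $j$ and the nonsingularity of $M$, there is a point $w^\circ=Eu^\circ\notin W^*$ with $\eta_i(w^\circ)=0$ for $i<j$. Use (9) and (10) with $p=j$, and set

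$$K_k=\{w:\|w-w^\circ\|\le\delta_k,\ \ \|\eta_i(w)\|\le\delta_k^{j-i}\text{ for }0\le i<j\}.$$

On $K_k$, one step changes $w$ by $O(\delta_k^{2j})$ and changes $\eta_i$ by $O(\delta_k^{2j}\delta_k^{j-i-1})$. Also

$$\delta_k^{j-i}-\delta_{k+1}^{j-i}\ge\delta_k^{j-i-1}(\delta_k-\delta_{k+1}).$$

By (9), Lemma 2.6 applies for small $\delta$.

Now let $a<2j/(2j-1)$, and suppose that a run fails. There is no hidden cycle, since differentiating $L\dot u=0$ along one would give $LM^i\dot u=0$ for all $i$. By Lemma 2.5(iii), $s_k\gtrsim k^{-1/(2j-1)}$, and so $\beta_k\lesssim s_k/k\lesssim s_k^{2j}$.

Let $l$ be the least index with $\eta_l(w^\infty)\ne0$. Observability gives $1\le l\le j$. Sum (16) from step $k$ to infinity. Induction on $t=0,\dots,l$ then shows that

$$\eta_i(w^k)=O\big(s_k^{\min(t,\,l-i)}\big),\qquad 0\le i\le l.$$

In particular, $r^k=O(s_k^l)$. Summing again and using $\alpha_k=o(s_k)$, downward induction on $i$ gives

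$$\eta_i(w^k)=\frac{s_k^{l-i}}{(l-i)!}\big(\eta_l(w^\infty)+o(1)\big),\qquad0\le i\le l.$$

Thus $\|r^k\|\gtrsim s_k^j$. Lemma 2.5(ii) now contradicts the choice of $a$. Q.E.D.

**Remark 3.2.** If $A$ is square and nonsingular, then $j=2$ and $a^*=4/3$ for every positive semi-definite $H$. This includes the scalar bilinear game $H=0$, $A=1$.

The slack-free method of [5, 6] behaves differently on that game. It is Algorithm 2.1 with $(M,q,\Omega)$ in place of $(H,c,X)$, a zero constraint matrix and a slack fixed at zero. Its rotations are hidden cycles, so its critical exponent is $1/2$ by the proof of Theorem 2.1.

**Example 5** (the constant at exponent $2$). Let $X=R^n$, $A=I$, $b=0$ and $Y=\{0\}$. Suppose that $Hx+c$ vanishes somewhere but not everywhere.

**Proposition 3.3.** For this problem, every run with $\limsup\mu_k/k^2<4\tau^2$ converges to a solution. If $\kappa>4\tau^2$ and $k_0$ is large, some run with $\mu_k=\kappa(k+k_0)^2$ fails.

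**Proof.** Let $f=Hx^\circ+c\ne0$. As $w\to(x^\circ,0,x^\circ)$ and $\beta\to0$, (2) gives

$$\alpha=(\tau+o(1))\Big(\beta+\frac{\|r\|^2}{\|f\|^2}\Big),\qquad r-r^+=\alpha(f+o(1)),\qquad z^+-z=o(\alpha).\tag{17}$$

Suppose that a run fails and $\mu_k\le\kappa k^2$ for large $k$. Apply (17) at its limit. Then $r^k=s_k(f+o(1))$, and hence

$$s_k=(\tau+o(1))\sum_{i\ge k}(\beta_i+s_i^2).$$

By Lemma 2.5(ii), $\ell=\liminf ks_k$ is finite. The last display gives $\ell\ge\tau(1/\kappa+\ell^2)$, which forces $\kappa\ge4\tau^2$. This is the Riccati argument behind the oscillation criteria of Kneser and Hille; see [11].

Conversely, fix any $x^\circ$ with $f\neq0$, and put

$$\rho_k=\frac{\|f\|}{2\tau(k+k_0)},\qquad K_k=\{w\in W:\|r\|\le\rho_k,\ \|z-x^\circ\|\le\rho_k\}.$$

By (17), a step from $K_k$ changes each of $r$ and $z$ by at most

$$(1+o(1))\,\tau\|f\|\Big(\frac1\kappa+\frac1{4\tau^2}\Big)(k+k_0)^{-2},$$

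where $o(1)\to0$ as $k_0\to\infty$, uniformly in $k$. For $\kappa>4\tau^2$ and large $k_0$, this is less than $\rho_k-\rho_{k+1}$. Lemma 2.6 applies. Q.E.D.

## 4 Conclusions

For solvable monotone problems, with the parameter kept above $\mu_{\min}>\|H\|$, the summability condition of [1] can always be replaced by $\sum\Gamma_k^{-2}=\infty$. It can be replaced by $\sum\Gamma_k^{-1}=\infty$ exactly when there is no hidden cycle. Unless every feasible point is a solution, allowing quadratic growth always admits a failing run. The critical exponents fill the interval $[1,2]$, and none lies strictly between $1/2$ and $1$. In Examples 3 and 4, the exponent is $2p/(2p-1)$, where $p$ is the order of flatness of the boundary or the observability index. A formula for the exponent of an arbitrary problem within $[1,2]$ remains open.
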